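# Limits of over-selection in sparse signal recovery: conditional hardness for full spark matrices, constant sparsity and random signs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Compressive Hard Thresholding Pursuit (CHTP) selects $\beta\ge s$ indices in the hope of capturing the support of an $s$-sparse signal of length $N$. We study how far such over-selection can go when the measurements are exact and the $m\times N$ sensing matrix has full spark, so that $m=2s$ already determines the signal. Assume the Gap Exponential Time Hypothesis (Gap-ETH). We prove that for all $C\ge1$ and $0<\varepsilon<1$ there are constants $s$ and $\theta>0$ for which no algorithm with running time $O(N^C)$ captures the support among $N^{1-\varepsilon}$ indices, with probability at least $1/2$, for all $s$-sparse signals and all full spark matrices with $\lfloor N^\theta\rfloor$ rows. Hence $f(s)N^{o(1)}$ full spark measurements do not guarantee polynomial-time recovery, whatever the function $f$. Under non-uniform Gap-ETH, the same holds when the signs are independent and uniformly random, with worst-case support and magnitudes. We also give a quantitatively weaker version under ETH and a consequence for unique decoding of binary linear codes.

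**Keywords:** compressive sensing; sparse signal recovery; compressive hard thresholding pursuit; spark; random signs; exponential time hypothesis

**Mathematics Subject Classification:** 94A12, 68Q17, 90C26, 94B35.

## 1. Introduction

The reconstruction of a sparse signal from linear measurements is usually modeled as

$$\min\ \tfrac12\|y-Az\|_2^2\qquad\text{s.t.}\quad\|z\|_0\le s,\tag{1.1}$$

where $A\in\mathbb R^{m\times N}$, $m\ll N$, and $\|z\|_0$ counts the nonzero entries of $z$. Throughout, $y=Ax$ for an $s$-sparse $x$. The matrix $A$ has *full spark* if any $m$ of its columns are linearly independent. In that case $x$ is the only solution of (1.1) as soon as $m\ge2s$ [1].

The guarantees for efficient algorithms ask for much more. Basis pursuit [2], CoSaMP [3], subspace pursuit [4] and hard thresholding pursuit [5] are analyzed under a restricted isometry constant bounded away from one. A natural way to relax this requirement is to keep more than $s$ indices. Geng, Zhou, Sun and Tang [6] build CHTP on such over-selection: it chooses $\beta\ge s$ indices, solves a least-squares problem on them, and only then prunes. Axiotis and Sviridenko [7] showed that $O(\kappa s)$ indices suffice when the restricted condition number is $\kappa$.

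This leaves three questions.

1. If the signal is identifiable with an enormous margin, say $m\ge2^s$, can it be found efficiently?
2. If not, can its support at least be captured by taking $\beta$ very large?
3. Does it help if the signs of the signal are random, as in the generic model of Candès and Plan [8]?

Earlier lower bounds do not settle these questions. Problem (1.1) is NP-hard [9], and relaxing the sparsity by a factor $2^{\log^{1-\varepsilon}N}$ does not help under standard assumptions [10, 11]. Under a projection games conjecture the factor becomes polynomial [11]. In these reductions, however, $s$ grows with $N$ and the solution is not promised to be unique. The fine-grained bounds in [12] concern outputs with exactly the prescribed sparsity. Lin, Mirrokni and Woodruff [13] proved that the linear dependence on $\kappa$ in [7] is essentially optimal under a small-set expansion hypothesis, using instances with constant $\kappa$. For ill-conditioned Gaussian designs, low-degree arguments indicate that about $s^2$ measurements are needed [14, 15].

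On the positive side, Chandrasekaran, Meka and Stavropoulos [16] showed that a random *support* allows efficient prediction from few samples for essentially arbitrary designs. This makes it natural to ask about random signs, the other half of the generic model.

We answer all three questions negatively, under exponential time hypotheses. For each polynomial time bound there are constants $s$ and $\theta>0$ such that, on some full spark matrices with $\lfloor N^\theta\rfloor$ rows, the support cannot be captured even with $\beta=N^{1-\varepsilon}$ (Theorem 3.1). This needs Gap-ETH for arbitrary signals and non-uniform Gap-ETH for random signs. Under ETH, or its non-uniform form for random signs, it holds with slowly growing $s$ and $\theta=(\log\log N)^{-O(1)}$ (Theorem 3.2). To our knowledge, no earlier worst-case lower bound combines constant sparsity with a spark that is a power of $N$.

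The proof uses several known ideas.

- The graph in Section 2 is a variant of Manurangsi's [17], and Lemma 3.1 is a version of his biclique count. Chalermsook et al. [18] subsampled his graph to obtain parameterized hardness results.
- Lemma 3.2 is an inequality of Galvin–Tetali type [19]. It also follows from [20], and we prove it by the Hölder argument of [21].
- Our matrices come from Tanner's construction [22].
- The covering argument in Lemma 3.5 adapts Ko's argument for selective sets [23].

The central step is Lemma 3.3, an isolation lemma in the spirit of Valiant and Vazirani [24]. It leaves one biclique of constant size and destroys *all* other dense subgraphs up to polynomial size. Instances of a similar shape have been assumed hard on average in cryptography [25]. Here they are derived from a worst-case hypothesis.

We write $[k]:=\{1,\dots,k\}$ and $supp(x):=\{i:x_i\ne0\}$. For bipartite graphs $H$ and $G$, $\hom(H,G)$ is the number of maps that send left vertices to left vertices, right vertices to right vertices, and edges to edges. The complete bipartite graph with sides of sizes $a$ and $b$ is $K_{a,b}$.

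Section 2 describes the problem and the reduction. Section 3 contains the analysis and the main theorems. Section 4 gives consequences for recovery and decoding.

## 2. Over-selection and the reduction

An iteration of CHTP starts by choosing a set $U$ of $\beta$ indices and minimizing $\|y-Az\|_2$ over $supp(z)\subseteq U$. If $A$ has full spark, $\beta\le m$ and $supp(x)\subseteq U$, then the minimizer is $x$. The whole difficulty therefore lies in choosing $U$. We allow any rule for this choice, and we allow $\beta$ to be much larger than $m$.

Fix $0<\varepsilon<1$ and a finite nonempty set $\Xi$ of nonzero integers.

**Definition 2.1.** *Let $0<\theta<1$. An $(s,\theta)$-instance of size $N$ is a pair $(A,c)$, where $A\in\mathbb Z^{m\times N}$ has full spark, $m=\lfloor N^\theta\rfloor$, $c\in\mathbb Q^N$, $\|c\|_0=s$, and every entry has at most $N$ bits. The signal is $x_i=\xi_ic_i$, where the multipliers $\xi_i$ are independent and uniform on $\Xi$.*

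*A selector is a randomized algorithm that receives $A$, $y=Ax$ and $s$, and returns $U\subseteq[N]$ with $|U|\le N^{1-\varepsilon}$. It succeeds on $(A,c)$ if $supp(x)\subseteq U$ with probability at least $1/2$ over the multipliers and its own random choices.*

The choice $\Xi=\{1\}$ gives arbitrary signals, and $\Xi=\{-1,1\}$ gives random signs.

In the problem Gap-3SAT$(\eta,\Delta)$, the input is a CNF formula in $n$ variables. Each clause involves one, two or three distinct variables, and each variable occurs in at most $\Delta$ clauses. One must distinguish satisfiable formulas from *far* formulas, for which every assignment violates at least $\eta n$ clauses. Algorithms may be randomized, with error at most $1/3$.

**ETH** [26]. *There is $\gamma>0$ such that satisfiability of 3-CNF formulas with $n_0$ clauses cannot be decided in time $O(2^{\gamma n_0})$.*

**Gap-ETH** [27, 28]. *There are $\eta,\gamma\in(0,1)$ and $\Delta$ such that Gap-3SAT$(\eta,\Delta)$ cannot be solved in time $O(2^{\gamma n})$.*

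The *non-uniform* versions assert the same for algorithms that also read an advice string depending only on $n_0$, respectively $n$. The length of the advice counts toward the running time.

**Parameters.** Fix $\eta\in(0,1)$ and $\Delta$. Let $\alpha\in(0,1/4]$ be rational. It may depend on $n$, provided that $1/\alpha$ is bounded by a fixed power of $\log n$. Set

$$\begin{gathered}
\ell:=\lceil\alpha n\rceil,\quad K:=\binom n\ell,\quad D:=\Big\lceil\frac{15\Delta}{\eta\alpha^3}\Big\rceil,\quad W:=2D^2,\quad\nu:=W2^\ell K,\quad N_0:=\nu^2,\\
\theta:=\frac1{10D^4},\quad M:=\lfloor N_0^{2\theta}\rfloor,\quad T:=\Big\lceil\frac2\varepsilon\ln\frac1\theta\Big\rceil,\quad q:=D^2-1,\quad s:=Rq,
\end{gathered}\tag{2.1}$$

where $R:=1$ if $|\Xi|=1$, and $R:=2|\Xi|^q$ otherwise.

The numbers $D$, $1/\theta$ and $\log R$ are at most polylogarithmic in $n$, whereas $\log M\ge n/(\log n)^{O(1)}$. We always take $n$ sufficiently large. In particular,

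$$\ell\le2\alpha n,\quad 2D\ln(n+1)\le n,\quad M\ge\max\{12,D^2,N_0^\theta\},\quad R\le M^{\varepsilon/2},\quad 8R^2\le N_0.\tag{2.2}$$

**The graph.** Given a formula, let $V$ be the set of assignments to exactly $\ell$ variables that falsify no clause. Let $G_0$ be the bipartite graph on two copies of $V$ in which two assignments are adjacent if they agree on their common variables.

Replace every vertex of $G_0$ by $W$ copies, and join two copies whenever their originals are adjacent. Call the resulting graph $G$. Number the vertices of each side by distinct elements of $[\nu]$, so that edges are elements of $[\nu]\times[\nu]$. Put

$$Z:=\hom(K_{D,D},G)=W^{2D}\hom(K_{D,D},G_0).$$

A *biclique* will always mean an edge set $L\times L'$ with $|L|=|L'|=D$.

**The matrix.** For an edge $g=(u,v)$, define a vector $a_g$ with coordinates $(\mathrm{left},w,r)$ and $(\mathrm{right},w,r)$, where $w\in[\nu]$ and $0\le r\le D-2$. Its nonzero entries are

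$$a_g(\mathrm{left},u,r):=v^r,\qquad a_g(\mathrm{right},v,r):=u^r.\tag{2.3}$$

For an edge set $E$, let $P(E)$ be the matrix with columns $a_g$, $g\in E$.

The reduction calls a procedure Shrink$(E,g)$, built from the selector in Lemma 3.5. It returns a smaller subset of $E$ that contains the edge $g$.

---

**Algorithm:** Isolate and Shrink (IAS).

**Input:** a formula in $n$ variables.

**S1.** Construct $G$.

**S2.** Run $2N_0^{2T+3}$ independent trials of the following steps.

(a) Draw $j$ uniformly from $[N_0]$ and set $p:=2^{-j}$. End the trial if $p\,(WK)^{2/D}>M^{-4D^2}$.

(b) Keep each edge of $G$ independently with probability $p$, obtaining a set $E$. End the trial if $E=\emptyset$. Otherwise draw $g$ uniformly from $E$.

(c) While $|E|-1>M$, replace $E$ by Shrink$(E,g)$.

(d) Accept if $P(E\setminus\{g\})z=a_g$ has a unique solution $z$ and $supp(z)\cup\{g\}$ is a biclique.

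**Output:** "satisfiable" if some trial accepts, and "far" otherwise.

---

## 3. Hardness analysis

We first show that $Z$ separates the two kinds of formulas. The argument follows [17].

**Lemma 3.1.** *If the formula is satisfiable, then $Z\ge(WK)^{2D}$. If it is far, then $Z\le e^{-n}(WK)^{2D}$.*

*Proof.* It suffices to compare $\hom(K_{D,D},G_0)$ with $K^{2D}$. The $K$ restrictions of a satisfying assignment belong to $V$ and agree with each other. This gives the first claim.

Suppose that the formula is far. Given a homomorphism, let $X$ and $Y$ be the sets of (variable, value) pairs used by its left and right vertices. There are at most $16^n$ possible pairs $(X,Y)$. Fix one, and let $V_X$ and $V_Y$ consist of the members of $V$ contained in $X$ and $Y$. At most $(|V_X||V_Y|)^D$ homomorphisms give this pair.

Let $X_i,Y_i\in\{0,1,2\}$ count the values of variable $i$ in $X$ and $Y$. Call $i$ *regular* if $X_i=Y_i=1$. Left and right vertices agree, so $X_iY_i=0$ for every other variable. Put $\omega:=\ell/n\ge\alpha$ and $t:=\omega/(1-\omega)$. For each of the $b$ variables that are not regular,

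$$(1+X_it)(1+Y_it)\le1+2t=(1+t)^2(1-\omega^2).\tag{3.1}$$

Give the regular variables their values in $X$, and extend this to a full assignment. At least $\eta n-\Delta b$ of its violated clauses involve only regular variables. Greedily choose $w\ge(\eta n-\Delta b)/(3\Delta)$ of them with pairwise disjoint sets of variables. Then

$$b+w\ge\frac{\eta n}{3\Delta}.$$

Give weight $t^k$ to an assignment of $k$ variables. The partial assignments contained in $X$ have total weight $\prod_i(1+X_it)$. Under the normalized weights, each regular variable is assigned independently with probability $\omega$. A member of $V_X$ cannot assign all the variables of any chosen clause. Therefore

$$|V_X|\,t^\ell\le(1-\omega^3)^w\prod_i(1+X_it),\qquad|V_Y|\,t^\ell\le\prod_i(1+Y_it).$$

Together with (3.1), this yields

$$|V_X||V_Y|\,t^{2\ell}\le(1+t)^{2n}\exp\Big(-\frac{\alpha^3\eta n}{3\Delta}\Big).$$

Since $\ell$ is a mode of the binomial distribution with parameters $n$ and $\omega$, we have $Kt^\ell\ge(1+t)^n/(n+1)$. By (2.1) and (2.2),

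$$\hom(K_{D,D},G_0)\le16^n(n+1)^{2D}K^{2D}e^{-5n}\le e^{-n}K^{2D}.\qquad\square$$

The number $Z$ controls every graph of minimum degree at least $D$, however large.

**Lemma 3.2.** *If $H$ is bipartite with $h$ edges and minimum degree at least $D$, then*

$$\hom(H,G)\le Z^{h/D^2}.$$

*Proof.* Let $F_1,\dots,F_k$ be nonnegative functions, each of a subset of finitely many variables with finite ranges. Suppose that each variable occurs in at least $D$ of them. Then

$$\sum\prod_iF_i\le\prod_i\Big(\sum F_i^D\Big)^{1/D},\tag{3.2}$$

where each sum runs over the variables of its summand. Indeed, suppose a variable occurs in $d\ge D$ functions. Sum over it using Hölder's inequality with $d$ equal exponents, followed by $\|\cdot\|_d\le\|\cdot\|_D$. This replaces each of those functions by its $\ell_D$-norm in that variable. Doing so for all variables gives (3.2).

For a tuple $\mathbf u$ of vertices on one side of $G$, let $\operatorname{cod}(\mathbf u)$ be its number of common neighbors. Take as variables the images of the left vertices of $H$. For a right vertex $v$ of $H$ with degree $d_v$, let $F_v$ be $\operatorname{cod}$ of the images of its neighbors. Then $\hom(H,G)=\sum\prod_vF_v$. Counting from the other side gives

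$$\sum F_v^D=\hom(K_{d_v,D},G)=\sum_{\mathbf w}\operatorname{cod}(\mathbf w)^{d_v}\le\Big(\sum_{\mathbf w}\operatorname{cod}(\mathbf w)^D\Big)^{d_v/D}=Z^{d_v/D}.$$

Here $\mathbf w$ runs over $D$-tuples of right vertices of $G$, and the inequality uses $d_v\ge D$. Now apply (3.2) and $\sum_vd_v=h$. $\square$

**Definition 3.1.** *A nonempty edge set is dense if every vertex it touches lies on at least $D$ of its edges. A set $E\subseteq[\nu]\times[\nu]$ is isolating if it has exactly one dense subset with at most $M$ edges, and this subset is a biclique. We denote this biclique by $B(E)$. A pair $(E,g)$ is marked if $E$ is isolating and $g\in B(E)$.*

A dense set touches at least $D$ vertices on each side. Hence it has at least $D^2$ edges, with equality exactly for bicliques.

**Lemma 3.3.** *Keep each edge of $G$ independently with probability $p$, and suppose that*

$$\tfrac12M^{-4D^2}\le\rho:=pZ^{1/D^2}\le M^{-4D^2}.\tag{3.3}$$

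*Then the set $E$ of kept edges is isolating with probability at least $1/N_0$.*

*Proof.* In a uniformly random homomorphism from $K_{D,D}$ to $G$, the copy numbers of the $2D$ vertices are independent and uniform on $[W]$. Two on the same side coincide with probability at most $D^2/W=1/2$. Thus $G$ has at least $Z/(2\,D!^2)$ bicliques. The number $Q$ of bicliques in $E$ therefore satisfies

$$\mathbb E\,Q\ge\frac{\rho^{D^2}}{2\,D!^2}.\tag{3.4}$$

Every dense set of $h$ edges in $G$ is the homomorphic image of a dense $h$-element subset of $[h]\times[h]$. There are at most $\binom{h^2}h\le(3h)^h$ such subsets. By Lemma 3.2, the expected number of dense $h$-element subsets of $E$ is at most $(3h\rho)^h$.

Let $Q'$ count the bicliques $B\subseteq E$ for which $E$ has a dense subset $H\ne B$ with $|H|\le M$. For such a pair, $B\cup H$ is dense and $D^2<|B\cup H|\le2M$. A set of $h$ edges contains at most $2^h$ bicliques. Since $12M\rho\le1/2$,

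$$\mathbb E\,Q'\le\sum_{h=D^2+1}^{2M}(6h\rho)^h\le2(12M\rho)^{D^2+1}.\tag{3.5}$$

By (2.2), $D!^2\le M^D$ and

$$8\,D!^2(12M)^{D^2+1}\le M^{2D^2+D+3}\le M^{4D^2}\le1/\rho.$$

So the right side of (3.5) is at most half the right side of (3.4).

Finally, $Q-Q'$ is the indicator of the event that $E$ is isolating. This event has probability at least

$$\frac{\rho^{D^2}}{4\,D!^2}\ge\frac{M^{-4D^4}}{2^{D^2+2}M^D}\ge M^{-5D^4}\ge\frac1{N_0}.\qquad\square$$

A marked pair gives a sparse linear system with large spark.

**Lemma 3.4.** *Let $(E,g)$ be marked and $P:=P(E\setminus\{g\})$. Then every set of at most $M$ columns of $P$ is linearly independent. Moreover, $a_g=Pc$ for a vector $c$ with $supp(c)=B(E)\setminus\{g\}$ whose entries have $O(D\log\nu)$ bits.*

*Proof.* Suppose that $Pz=0$ and $z\ne0$. By (2.3), each left vertex $u$ satisfies

$$\sum_vz_{(u,v)}v^r=0,\qquad0\le r\le D-2.$$

Any $D-1$ or fewer columns of this Vandermonde system are independent. So $u$ lies on no edge of $supp(z)$ or on at least $D$ of them. The same holds for right vertices. Hence $supp(z)$ is dense. It omits $g$, so it differs from $B(E)$ and has more than $M$ elements.

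Write $B(E)=L\times L'$, and for $u\in L$ and $v\in L'$ put

$$\lambda_u:=\prod_{u'\in L\setminus\{u\}}(u-u')^{-1},\qquad\mu_v:=\prod_{v'\in L'\setminus\{v\}}(v-v')^{-1}.$$

Comparing leading coefficients in Lagrange interpolation gives $\sum_u\lambda_uu^r=\sum_v\mu_vv^r=0$ for $r\le D-2$. Therefore

$$\sum_{(u,v)\in B(E)}\lambda_u\mu_v\,a_{(u,v)}=0.$$

All these coefficients are nonzero, and solving for $a_g$ gives $c$. $\square$

The reduction knows $Pc$ but not $c$, so it cannot randomize the signs of $c$. We overcome this by placing $R$ systems side by side. With good probability, all multipliers in one of them are equal. A covering argument then allows the other systems to be supplied, with their solutions, as advice.

**Lemma 3.5.** *Let $C\ge1$. Suppose that a selector with running time $O(N^C)$ succeeds on all $(s,\theta)$-instances of size $N$ with $M<N\le N_0^2$. Then there is a randomized procedure Shrink with the following properties.*

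*(i) Given $g\in E\subseteq[\nu]\times[\nu]$ with $k:=|E|-1>M$, it returns $E'$ with $g\in E'\subseteq E$ and $|E'|-1\le k^{1-\varepsilon/2}$.*

*(ii) If $(E,g)$ is marked, then $(E',g)$ is marked with probability at least $N_0^{-2}$.*

*(iii) It runs in time $N_0^{O(C)}$, using advice of length $N_0^{O(1)}$ that depends only on $n$. If $|\Xi|=1$, it needs no advice.*

*Proof.* Fix $k$ with $M<k<N_0$, and let $\mathcal I$ be the set of marked pairs with $k+1$ edges. Then $|\mathcal I|\le N_02^{N_0}<e^{N_0}$. For $I\in\mathcal I$, write $P_Ic_I=b_I$ for the system of Lemma 3.4.

*Step 1: an experiment.* For $(I_1,\dots,I_R)\in\mathcal I^R$, put

$$P:=\operatorname{diag}(P_{I_1},\dots,P_{I_R}),\quad c:=(c_{I_1},\dots,c_{I_R}),\quad N:=Rk,\quad m:=\lfloor N^\theta\rfloor.$$

Then $\|c\|_0=s$, $M<N\le N_0^2$ and $m\le M$. By Lemma 3.4, any $m$ columns of $P$ are independent.

Let $\Phi$ have $m$ rows and independent entries uniform on $[2mN^m]$, and put $A:=\Phi P$. Each $m\times m$ minor of $A$ is a nonzero polynomial of degree $m$ in the entries of $\Phi$. By the Schwartz–Zippel lemma [29], it vanishes with probability at most $1/(2N^m)$. Hence $A$ has full spark with probability at least $1/2$.

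The entries of $A$ and $c$ have $O(m\log N+D\log\nu)$ bits. This is at most $N$ for large $n$, because $m\le\sqrt N$, $D\log\nu\le n^2$ and $N>M$. So $(A,c)$ is an $(s,\theta)$-instance whenever $A$ has full spark.

Draw the multipliers independently of $\Phi$, and run the selector on $A$ and $y=\Phi Px$. Let $\mathcal S$ be the event $supp(c)\subseteq U$. Fix $\xi^*\in\Xi$, and let $\mathcal E_r$ be the event that the $q$ multipliers on the support of block $r$ all equal $\xi^*$.

If $|\Xi|=1$, then $\mathcal E_1$ is certain. Otherwise, no $\mathcal E_r$ occurs with probability $(1-|\Xi|^{-q})^R\le e^{-2}<1/4$. In both cases,

$$\mathbb P\Big(\mathcal S\cap\bigcup_r\mathcal E_r\Big)\ge\frac12\Big(\frac12-\frac14\Big)=\frac18.$$

Consequently every tuple has a position $r$ with

$$\mathbb P(\mathcal S\mid\mathcal E_r)\ge\mathbb P(\mathcal S\cap\mathcal E_r)\ge\frac1{8R}.\tag{3.6}$$

On $\mathcal E_r$, block $r$ of $Px$ equals $\xi^*b_{I_r}$. Thus the experiment conditioned on $\mathcal E_r$ can be carried out without knowing $c_{I_r}$.

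*Step 2: the advice.* A *template* consists of a position $r$ and of members of $\mathcal I$ for the other $R-1$ positions, together with their vectors $c_I$. It *serves* $I$ if (3.6) holds when $I$ is inserted at position $r$.

Let $\mathcal J\subseteq\mathcal I$ be nonempty. Every tuple in $\mathcal J^R$ has a position satisfying (3.6), so one position does so for at least a fraction $1/R$ of these tuples. Averaging over the other positions, some template serves at least $|\mathcal J|/R$ members of $\mathcal J$.

Apply this repeatedly to the members not yet served. Since $|\mathcal I|(1-1/R)^{RN_0}<1$, at most $RN_0$ templates serve all of $\mathcal I$. The advice lists these templates for every $k$. If $|\Xi|=1$, then $R=1$ and the only template is empty.

*Step 3: the procedure.* Given $(E,g)$, choose a listed template uniformly. Insert $P(E\setminus\{g\})$ and $a_g$ at its position $r$, and carry out the experiment conditioned on $\mathcal E_r$. Return $g$ together with the edges of block $r$ whose columns lie in $U$. If no template is listed, or the selector exceeds its time or output bound, return $\{g\}$.

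By (2.2), $|U|\le(Rk)^{1-\varepsilon}\le k^{1-\varepsilon/2}$, which gives (i). If $(E,g)$ is marked, then $B(E)\subseteq E'$ with probability at least $1/(8R^2N_0)\ge N_0^{-2}$. A subset of $E$ that contains $B(E)$ is isolating, which gives (ii). All matrices involved have $N_0^{O(1)}$ bits, which gives (iii). $\square$

**Lemma 3.6.** *Under the hypothesis of Lemma 3.5, IAS runs for large $n$ in time at most $2^{\tau n}$, where*

$$\tau:=c_1\,\alpha\log^2(1/\alpha)$$

*and $c_1$ depends only on $C,\varepsilon,\eta,\Delta$. If $\tau\le1$, then IAS solves Gap-3SAT$(\eta,\Delta)$ for large $n$.*

*Proof.* Since $N_0^{(1-\varepsilon/2)^T}\le N_0^\theta\le M$, a trial calls Shrink at most $T$ times. The total time is therefore $N_0^{O(C+T)}$. From $2^\ell K\le(2e/\alpha)^{2\alpha n}$ we get $\log N_0=O(\alpha n\log(1/\alpha))$. Also $T=O(\log(1/\alpha))$. This proves the time bound.

*Case 1. The formula is satisfiable.* Let $j:=\lceil\log_2(M^{4D^2}Z^{1/D^2})\rceil$. Both $M^{4D^2}$ and $Z^{1/D^2}$ are at most $N_0$, so $j\in[N_0]$. This $j$ satisfies (3.3), and it passes the test in (a) by Lemma 3.1.

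A trial draws this $j$ with probability $1/N_0$. By Lemma 3.3, it then obtains a marked pair with probability at least $N_0^{-2}$. By Lemma 3.5, the pair stays marked throughout (c) with probability at least $N_0^{-2T}$. In that case the system in (d) has at most $M$ columns, and the trial accepts by Lemma 3.4.

Each trial thus accepts with probability at least $N_0^{-2T-3}$. Some trial accepts with probability at least $1-e^{-2}>2/3$.

*Case 2. The formula is far.* A trial can accept only if the set sampled in (b) contains a biclique. By Lemma 3.1 and the test in (a), this has probability at most

$$Zp^{D^2}\le e^{-n}\big(p\,(WK)^{2/D}\big)^{D^2}\le e^{-n}.$$

There are at most $2^{\tau n}\le2^n$ trials, so the error probability tends to zero. $\square$

We can now state the main result.

**Theorem 3.1.** *Let $C\ge1$ and $0<\varepsilon<1$, and let $\Xi$ be a finite nonempty set of nonzero integers. Assume Gap-ETH if $|\Xi|=1$, and non-uniform Gap-ETH otherwise. Then there are an integer $s$ and a constant $\theta\in(0,1)$ such that no selector with running time $O(N^C)$ succeeds on all $(s,\theta)$-instances of sufficiently large size.*

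*Proof.* Take $\eta,\gamma,\Delta$ from the hypothesis. Choose a constant $\alpha$ so small that $\tau\le\gamma$ in Lemma 3.6. The numbers $s$ and $\theta$ in (2.1) are then independent of $n$, and $M\to\infty$. A selector as in the statement would let IAS solve Gap-3SAT$(\eta,\Delta)$ in time $O(2^{\gamma n})$, with advice only if $|\Xi|>1$. This contradicts the hypothesis. $\square$

The gap in the hypothesis can be removed by letting $s$ and $\theta$ vary slowly.

**Theorem 3.2.** *There is an absolute constant $c_2$ with the following property. Let $\varepsilon$ and $\Xi$ be as above. Assume ETH if $|\Xi|=1$, and non-uniform ETH otherwise. Then no polynomial-time selector succeeds on all $(s,\theta)$-instances of sufficiently large size $N$ with*

$$s\le\exp\big((\log\log N)^{c_2}\big)\quad\text{and}\quad\theta\ge(\log\log N)^{-c_2}.$$

*If $|\Xi|=1$, the first condition can be replaced by $s\le(\log\log N)^{c_2}$.*

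*Proof.* We use Dinur's PCP theorem [30] in its bounded-occurrence form (see also [17]). It provides constants $a,\eta,\Delta$ and a polynomial-time reduction from 3-CNF formulas with $n_0$ clauses to Gap-3SAT$(\eta,\Delta)$ with $n\le n_0(\log n_0)^a$ variables. We may take $a$ to be an integer.

Put $\alpha:=\lceil\log n\rceil^{-a-1}$. Then $D=O((\log n)^{3a+3})$, $1/\theta=10D^4$ and $\log s=O(D^2)$. If $|\Xi|=1$, then $s<D^2$. Every $N>M$ satisfies $\log\log N\ge\frac12\log n$ for large $n$. So the instances in Lemma 3.5 lie in the stated range with $c_2:=12a+13$.

Given a selector as in the statement, Lemma 3.6 decides satisfiability in time

$$\exp\Big(O\Big(\frac{n(\log\log n)^2}{(\log n)^{a+1}}\Big)\Big)=2^{o(n_0)}.$$

If $|\Xi|>1$, we supply the advice for all $n\le n_0(\log n_0)^a$. This contradicts the hypothesis. $\square$

## 4. Consequences for recovery and decoding

**Corollary 4.1.** *Assume the hypothesis of Theorem 3.1. Let $f$ be any function, and let $\psi(N)=N^{o(1)}$. No polynomial-time algorithm has the following guarantee: for every full spark $A\in\mathbb Z^{m\times N}$ with $m\ge f(s)\psi(N)$ and every $s$-sparse $c\in\mathbb Q^N$, given $A$, $s$ and $y=Ax$ with $x_i=\xi_ic_i$, it finds with probability at least $1/2$ a vector $z$ with*

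$$Az=y,\qquad\|z\|_0\le m-s.$$

*In particular, no polynomial-time algorithm recovers $x$ with probability at least $1/2$ on all these inputs.*

*Proof.* On $(s,\theta)$-instances with $s$ fixed, the input has $O(N^3)$ bits. So the algorithm runs in time $O(N^C)$ with $C$ independent of $s$ and $\theta$. Take $s$ and $\theta$ from Theorem 3.1 with $\varepsilon=1/2$. For large $N$ we have $\lfloor N^\theta\rfloor\ge\max\{2s,f(s)\psi(N)\}$.

The vector $z-x$ lies in the kernel of $A$ and has at most $m$ nonzero entries. Hence $z=x$, and returning $supp(z)$ gives a successful selector. This is a contradiction. $\square$

The corollary covers CHTP with any choice of $\beta$ and polynomially many iterations. The bound $m-s$ is nearly the largest possible, since any $m$ columns give an $m$-sparse solution. Note also that a suitable multiple of a full spark matrix has restricted isometry constant $\delta_m<1$. Thus the bare condition $\delta_m<1$ does not guarantee efficient recovery, even at order $m=f(s)N^{o(1)}$.

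The same instances apply to linear codes. Dumer, Micciancio and Sudan [31] proved hardness of decoding at radii above half the minimum distance. The radius below is only logarithmic in the distance bound.

**Corollary 4.2.** *Assume Gap-ETH. For every $C\ge1$ there are constants $q$ and $\theta>0$ for which no algorithm with running time $O(N^C)$ does the following for all large $N$: given a parity-check matrix of a binary code of length $N$ with no nonzero codeword of weight at most $N^\theta$, and the syndrome of an error of weight at most $q\log_2N$, it finds the error with probability at least $1/2$.*

*Proof.* Use (2.1) with $\Xi=\{1\}$ and $\varepsilon=1/2$. Let $b:=\lceil\log_2\nu\rceil$, and label the vertices of each side by distinct elements of $\mathbb F_{2^b}$. The algebraic claims of Lemma 3.4 use only that the labels are distinct, so they hold over this field.

For a marked pair, expand $P$, $c$ and $a_g$ in a basis over $\mathbb F_2$. Pad to length $N:=bN_0\le N_0^2$ with coordinates constrained to be zero. A nonzero binary codeword gives a nonzero kernel vector of $P$, so its weight is at least $M+1>N^\theta$. The expansion of $a_g$ is the syndrome of the expansion of $c$, which has weight at most $qb\le q\log_2N$.

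One call to the decoder therefore finds $B(E)$ with probability at least $1/2$. Replace (c) and (d) of IAS by this call and a check that the result is a biclique in $E$. The proofs of Lemma 3.6 and Theorem 3.1 then apply unchanged. $\square$

## 5. Conclusions

CHTP is motivated by the observation that a larger index set is more likely to contain the support. We have shown that, under Gap-ETH, over-selection cannot replace assumptions on the sensing matrix beyond its spark. For each polynomial time bound, there is a constant sparsity at which $N^{1-\varepsilon}$ indices do not suffice, although the matrix has full spark and polynomially many rows. Under non-uniform Gap-ETH, random signs, or uniform multipliers from any fixed finite set of nonzero integers, do not change this.

The results have the following limits. The constants $s$ and $\theta$ depend on the time exponent $C$. For $s$ this is unavoidable, because exhaustive search takes time $N^{s+O(1)}$, but we do not know whether one $\theta$ works for every $C$. The hard matrices may be very ill-conditioned, and the magnitudes of the signal depend on the matrix. Finally, the proof needs the multipliers to take some value with positive probability. It gives no lower bound for amplitudes with a density, such as the Gaussian amplitudes in the experiments of [6].
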